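# Minimum constraint removal with obstacles of fixed shape in a bounded planar workspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hauser asked whether minimum constraint removal (MCR) is solvable in polynomial time when the obstacles share one shape and differ only in position. This paper studies the question for closed planar obstacles, placed by translation inside a fixed square, with no limit on their number or overlap. MCR is shown to be polynomial for every fixed polygonal shape with rational vertices, even a nonconvex or disconnected one. It is also polynomial for every fixed semialgebraic convex body, including the disk. Both algorithms are exact and allow weights, with exponents that depend on the shape and the square. For general shapes the answer is negative unless P = NP. We give a simple polygon with one movable vertex for which unit-weight MCR is polynomial when that vertex is rational, and NP-hard when its abscissa is an algebraic irrational. The case of congruent disks in an unbounded workspace is not settled here.

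**Keywords**

Motion planning, computational complexity, barrier resilience, planning under uncertainty

## 1. Introduction

MCR asks for the fewest obstacles whose removal connects a start to a goal (Hauser, 2014). In several of its uses, an instance is large because many copies of one obstacle are piled into a limited area.

- A translating robot that represents its position error by $n$ particles must plan among $n$ translates of its environment. Greater accuracy requires more particles, while the environment stays the same.
- A site guarded by identical sensors is covered by congruent disks. Greater reliability requires more sensors on the same site.

Hauser's first open complexity question is whether a fixed shape makes MCR polynomial. Earlier planar hardness proofs use obstacles that vary in shape or orientation (Tseng and Kirkpatrick, 2011; Erickson and LaValle, 2013; Korman et al., 2018). For congruent disks the problem is called *barrier resilience*. It is polynomial when the path must run from one end of a strip to the other (Kumar et al., 2007). Otherwise, the published guarantees are constant-factor approximations (Bereg and Kirkpatrick, 2009; Chan and Kirkpatrick, 2014; Kumar et al., 2021), an approximation scheme for bounded overlap (Korman et al., 2018), and exact algorithms exponential in the number of removals (Kumar et al., 2022). None gives exact solutions in polynomial time in the settings above.

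This paper proves three results for translates in a fixed planar workspace.

1. MCR is NP-hard for one fixed simple polygon with a single irrational coordinate, even with unit weights (Theorem 1).
2. MCR is polynomial for every fixed polygonal shape with rational vertices (Theorem 2). This includes Hauser's all-pairs variant with any number of goals.
3. MCR is polynomial for every fixed semialgebraic convex body (Theorem 3).

The first two results differ for an arithmetic reason. Two translates touch corner to corner when their positions differ by a difference of two vertices. For a rational polygon, chains of such contacts reach only finitely many positions in a bounded region. One irrational coordinate lets them reach infinitely many. Ganian et al. (2015) found a related contrast for the clique-width of interval graphs with prescribed interval lengths.

## 2. The fixed-shape MCR problem

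Fix a compact shape $K\subset\mathbb R^2$ and a square workspace $W$.

> **Fixed-shape MCR**
>
> **Input.** Rational vectors $p_1,\dots,p_n$ defining obstacles $O_i=K+p_i\subseteq W$, nonnegative rational weights $w_i$, and distinct rational points $s,t\in W$.
>
> **Definition.** A set $S$ of obstacles is *feasible* if some path in the plane joins $s$ to $t$ and avoids every obstacle in $S$.
>
> **Output.** A minimum-weight set of obstacles whose removal leaves a feasible set.

Equivalently, we seek a feasible set of maximum weight. Obstacles are closed throughout, whereas Hauser takes them to be open. The bit length of the input is denoted by $N$.

## 3. Fixed-shape MCR is NP-hard

### 3.1. A corridor with thirteen gates

For $\alpha\in(0,1)$, let $v_1=\alpha$ and let $v_2,\dots,v_{13}$ be the twelve numbers in $(-2,2)$ congruent to $\frac13$, $\frac12$ or $\frac23$ modulo 1. Write $V=\{v_1,\dots,v_{13}\}$. The polygon $K_\alpha$ is the union of:

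- the frame $\big([-1,140]\times[-2,2]\big)\setminus\big((0,140]\times(-1,1)\big)$;
- for $k=1,\dots,13$, a triangular floor tooth with vertices $(10k\pm1,-1)$ and $(10k,0)$;
- for $k=1,\dots,13$, a triangular ceiling tooth with vertices $(10k+\lfloor v_k\rfloor,1)$, $(10k+\lfloor v_k\rfloor+1,1)$ and $(10k+v_k,0)$.

This is a simple polygon, and only its vertex $(10+\alpha,0)$ depends on $\alpha$. Put $s=(4,0)$, $t=(150,0)$ and $W=[-200,200]^2$.

**Theorem 1.** *For every irrational algebraic $\alpha\in(0,1)$, unit-weight MCR for translates of $K_\alpha$ in $W$ is NP-hard.*

We use translation vectors $p=(x_p,h_p)$ with $-0.1\le x_p\le2.1$ and $|h_p|\le0.1$.

**Lemma 1.** *A set of such translates is infeasible if and only if it has members $p,q$ such that, for some $k$,*
$$h_p-h_q\ \ge\ |x_p-x_q-v_k|. \tag{1}$$

*Proof.* The floor of translate $p$ is the graph of the 1-Lipschitz function
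$$\varphi_p(x)=h_p-\min\{1,\ \min_k|x-x_p-10k|\}.$$
The ceiling $\psi_q$ of translate $q$ satisfies
$$\psi_q(x)\ge h_q+\min\{1,\ \min_k|x-x_q-10k-v_k|\},$$
with equality at the tips of its teeth. If (1) holds, the $k$th ceiling tip of $q$ lies on or below the floor of $p$, and these two obstacles enclose $s$.

Conversely, suppose that $\varphi_p(x)\ge\psi_q(x)$ for some $x$. Then a floor tip of $p$ and a ceiling tip of $q$ are at horizontal distance at most $h_p-h_q\le0.2$. They must have the same index $k$, which gives (1). So if (1) never holds, then $\max_p\varphi_p<\min_q\psi_q$ everywhere. The average of these two functions gives a free path out of the corridor. □

### 3.2. The reduction

*Proof of Theorem 1.* We reduce from VERTEX-COVER on planar graphs $G$ of maximum degree three (Garey and Johnson, 1977). The use of a subdivided grid drawing follows Clark et al. (1990).

Draw $G$ on the integer grid, with nonnegative coordinates of polynomial size and edges following grid lines (Valiant, 1981). Scale the drawing by 100. On each edge of $G$, choose one scaled unit segment and replace its middle ten grid edges by the other three sides of a $10\times10$ square. The result is an induced subgraph of the grid, in which each edge $e$ of $G$ is a path of even length $\ell_e$. Each detour has a corner $(a,b)$ whose neighbors are $(a+1,b)$ and $(a,b+1)$. Mark this corner.

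Give $(a,b)$ the *column* $c=a+b$ and the *row* $j=a-b$. Grid points are adjacent exactly when both their columns and their rows differ by one. Rows within one column have the same parity. Let $M$, polynomial in the size of $G$, exceed all values of $|c|$ and $|j|$. With braces denoting fractional parts, put
$$\xi_{2i}=\{i(\alpha+\tfrac12)\},\qquad \xi_{2i+1}=\xi_{2i}+\alpha .$$
Put $H_c=0$ for even $c$ and $H_c=\frac32$ for odd $c$.

A triple $(\xi,j,H)$ will denote the translation vector $(\xi+j\eta,\ H\eta)$, where $\eta>0$ is chosen below.

- Each unmarked vertex in column $c$ and row $j$ gives a *main* obstacle $(\xi_c,j,H_c)$.
- Each marked corner, with neighbors in column $c$ and rows $j\pm1$, gives two *auxiliary* obstacles
$$(\{\xi_c+\tfrac13\},\ j-1,\ H_c+\tfrac54),\qquad(\{\xi_c+\tfrac23\},\ j+1,\ H_c-\tfrac54).$$

Every first entry lies in $[0,2)$ and satisfies
$$\xi\equiv\lceil c/2\rceil\,\alpha+\tfrac12\lfloor c/2\rfloor+\tfrac r3\pmod 1, \tag{2}$$
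where $r=0$ for main obstacles and $r\in\{1,2\}$ for auxiliary ones.

Each number $\xi-\xi'-v_k$ has the form $m\alpha+l/6$ with integers $m,l$ and $|m|\le2M$. By Liouville's inequality, it is either zero or at least $\delta=M^{-O(1)}$ in absolute value, where we take $\delta\le1$ rational. Set $\eta=\delta/(100M)$. Then (1) holds for some $k$ precisely when
$$\xi_p-\xi_q\in V\quad\text{and}\quad H_p-H_q\ge|j_p-j_q|. \tag{3}$$
We list the pairs satisfying (3), using (2) and the irrationality of $\alpha$.

*Two main obstacles, with a rational element of $V$.* Their columns must be $2i-1$ and $2i$, in some order. Every such pair has $\xi_p-\xi_q\in V$. The heights differ by $\frac32$, so the pair conflicts exactly when the rows differ by one.

*Two main obstacles, with difference $\alpha$.* The columns of $(p,q)$ must be $(2i+1,2i)$ or $(2i+2,2i-1)$. In the first case the difference is indeed $\alpha$, and the pair conflicts exactly when the rows differ by one. In the second case $H_p<H_q$, so (3) fails.

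*A main and an auxiliary obstacle.* Their difference cannot be $\alpha$. It is a rational element of $V$ exactly when their columns agree, since the only other rational differences are $\pm\frac16$ modulo 1. The heights differ by $\frac54$, so they conflict exactly when their rows also agree.

*Two auxiliary obstacles.* Those from the same corner conflict, because $\frac52\ge2$. Those from different corners would need columns within 3 and rows within 4, and the marked corners are too far apart for this.

The conflict graph is therefore $G$ with each edge $e$ replaced by a path of odd length $\ell_e+1$. Subdividing an edge twice raises the vertex cover number by one. By Lemma 1, the minimum number of removals equals the vertex cover number of $G$ plus $\sum_e\ell_e/2$.

Finally, every comparison in (1) holds or fails by a margin of at least $\eta/4$. Rounding each $x_p$ to a rational within $\eta/10$ preserves all conflicts and takes polynomial time. □

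## 4. Exact algorithm for rational polygons

A *lattice triangle* is a closed nondegenerate triangle with integer vertices.

**Theorem 2.** *Let $D\ge2$ be an integer. Suppose that each obstacle has the form $O_i=K_i+p_i\subseteq[0,D]^2$, where $K_i$ is given as a union of lattice triangles and $p_i$ is rational. Let any finite set of rational goals in $[0,D]^2$ be given. A minimum-weight removal that places all goals in one component of the free space can be found in time $N^{D^{O(1)}}$.*

A fixed polygonal shape with rational vertices satisfies the hypothesis, with a fixed $D$, after triangulation and scaling. In particular, MCR for $K_\alpha$ in $W$ is polynomial for every rational $\alpha\in(0,1)$.

In this section, *bounded* means at most $D^{O(1)}$.

### 4.1. Summary

We first describe the union of the kept obstacles by boundedly many staircase curves. We then superimpose the unit squares of the workspace, so that all vertices of an obstacle coincide. The staircases may have many steps, but they have little length at every scale. The superimposed square can therefore be cut recursively, with boundedly many crossings on each cut. This permits dynamic programming over rectangles, in the style of Arora (1998) and Mitchell (1999). Here the solution does not have to be altered to fit the cuts, so the algorithm is exact.

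### 4.2. From triangles to staircases

By moving integer parts into $K_i$, assume that $p_i\in[0,1)^2$. All triangles now have vertices in $[-1,D]^2$. Divide $[0,1)^2$ into half-open square *cells* of side $1/(6D+6)$.

A *layer* is a triple $j=(T,Q,a)$ consisting of a lattice triangle $T\subseteq[-1,D]^2$, a cell $Q$, and a vertex $a$ of $T$. The number of layers is bounded. Let $C_j$ be the closed convex cone generated by $T-a$.

Obstacle $i$ *uses* this layer if $T$ is one of its triangles and $p_i\in Q$. Its *apex* in the layer is $p_i+a$. For a set $S$ of obstacles, define
$$U_j(S)=\bigcup_{i\in S\text{ using }j}(p_i+a+C_j).$$

**Lemma 2.** *For every $S$,*
$$\bigcup_{i\in S}O_i=\bigcup_{T,Q}\ \bigcap_{a}\ U_{(T,Q,a)}(S), \tag{4}$$
*where $a$ ranges over the vertices of $T$.*

*Proof.* The left side is contained in the right, because a triangle lies in each of its three cones. Conversely, let $x$ lie in the intersection for some $T,Q$, and fix $p\in Q$. One barycentric coordinate of $x-p$ with respect to $T$ is at least $\frac13$, say that of vertex $a$.

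Since $T$ has area at least $\frac12$, this coordinate has partial derivatives of absolute value at most $D+1$. It is therefore nonnegative at $x-p_i$ for every $p_i\in Q$. Choose $i\in S$ using $(T,Q,a)$ whose cone contains $x$. The other two barycentric coordinates of $x-p_i$ are then nonnegative as well, so $x\in T+p_i\subseteq O_i$. □

The boundary of a nonempty $U_j(S)$ is a *staircase*, and its maximal segments and rays are *edges*. The *guide lines* are the two lines through each apex that bound its cone, taken over all obstacles. Every edge lies on a guide line, and its endpoints are intersections of guide lines.

If $C_j$ has angle $\theta$, its staircase is the graph of a function with slopes $\pm\cot(\theta/2)$ over the axis perpendicular to the cone's bisector. Lattice triangles satisfy $\sin\theta\ge1/(2(D+1)^2)$. Hence a staircase has length $O(D^2r)$ in any disk of radius $r$. Applying this to a disk containing the $\ell$-neighborhood of a rectangle gives:

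**(E)** *Among the edges meeting a rectangle with longer side $\ell$, boundedly many have length at least $\ell$. The others have total length at most $D^{O(1)}\ell$.*

### 4.3. Cuts with few crossings

Let $P=\{p_1,\dots,p_n\}+\mathbb Z^2$. Choose $b$, polynomial in $N$, so that distinct points of $P$ differ by more than $2^{-b}$ in some coordinate. Let $X$ consist of all real numbers congruent modulo 1 to one of the following:

- a coordinate of a goal, or of the intersection of two nonparallel guide lines;
- a multiple of $2^{-k}$, for $0\le k\le b+4$, within $12\cdot2^{-k}$ of a coordinate of some $p_i$.

A *cut value* is the midpoint of two consecutive elements of $X$. An axis-parallel rectangle in $[0,2]^2$ is *admissible* if its sides have length at most 1 and its four coordinates are cut values. There are $(ND)^{O(1)}$ admissible rectangles.

The *copies* of a rectangle $R$ are the translates $R+z$ with $z\in Z=\{-3,\dots,D+2\}^2$. No goal or point of $P$ lies on the boundary of a copy of an admissible rectangle. No guide line contains one of its sides.

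**Lemma 3.** *There is a bounded number $\kappa$ with the following property. For every $S$, some admissible unit square has a recursive binary partition into admissible rectangles such that:*

1. *each side of each copy of each rectangle meets at most $\kappa$ staircase edges;*
2. *each leaf contains at most one point of $P$.*

*Proof.* Apply (E) to the box $[-3,D+4]^2$. For $x\in[0,1]$, count the pairs consisting of an edge that meets this box and an integer $m\in[-3,D+3]$ such that the edge's horizontal projection contains $x+m$. This count has bounded average and is constant between consecutive elements of $X$. It is therefore bounded at some cut value $x_0\in(0,1)$. Choose $y_0$ in the same way, and take $[x_0,x_0+1]\times[y_0,y_0+1]$ as the root.

Now let $R$ have aspect ratio at most 3 and contain two distinct points of $P$. Suppose that its longer side is horizontal, with length $\ell>2^{-b}$. The middle third of this side contains a dyadic interval $J$ with $\ell/12<|J|\le\ell/6$. Both endpoints of $J$ belong to $X$.

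For $x\in J$, count the pairs $(e,z)$, with $e$ an edge and $z\in Z$, such that $e-z$ meets $R$ and has $x$ in its horizontal projection. By (E), this count has bounded average over $J$. It is again constant between consecutive elements of $X$, so it is bounded at some cut value in $J$. Cut $R$ there.

Both children have aspect ratio at most 3. Every side of a child is part of a cut or of a side of the root, so the crossing bounds do not accumulate. Each cut reduces the longer side by a factor of at least $\frac32$, so the process terminates. □

### 4.4. Algorithm

A *screen* on an admissible rectangle $R$ assigns, to every layer $j$ and every $z\in Z$, a closed polygonal set $U_{j,z}\subseteq R+z$ satisfying
$$(U_{j,z}+C_j)\cap(R+z)=U_{j,z}. \tag{5}$$
These sets may be empty or lower-dimensional. In each copy, the right side of (4), formed from these sets, is *blocked*. The rest is *free*. We discard screens that block a goal.

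Obstacle $i$ *belongs* to $R$ if $p_i+\mathbb Z^2$ meets $R$. Because its triangles have integer vertices, **all** of its apexes then lie in copies of $R$. It is *hidden* if each apex lies in the screen's set for that layer and copy. The *value* of a screen is the total weight of the hidden obstacles belonging to $R$.

The *signature* of a screen records, for each copy:

1. the *traces* $U_{j,z}\cap\partial(R+z)$;
2. the partition of the free boundary arcs according to the free components containing them;
3. which classes of this partition have a goal in their component;
4. whether zero, one, or at least two free components contain a goal and miss the boundary.

We allow only traces that meet each side in at most $\kappa+1$ closed intervals, whose endpoints are corners or crossings with guide lines. There are $N^{D^{O(1)}}$ allowed signatures.

The algorithm processes admissible rectangles by increasing area. For each allowed signature it stores a screen of greatest value among those produced by the following two operations.

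**Leaf.** Suppose that $R$ contains at most one point of $P$. Enumerate all allowed traces. For each $(j,z)$, let $A_{j,z}$ be the trace, either with or without the copy of that point. For every combination of choices, form $U_{j,z}=(A_{j,z}+C_j)\cap(R+z)$.

**Merge.** Split $R$ into two admissible rectangles in every possible way. Take the union of any two stored screens whose traces agree on all copies of the common side.

A merged screen satisfies (5), because a segment passing from one half to the other crosses the common side. Its free components are obtained by joining those of the halves along that side. Its signature is therefore determined by their signatures, and its value is the sum of their values.

The copies of an admissible unit square tile a square $\Omega\supseteq[-1,D+1]^2$. A screen on such a unit square is *accepted* if traces agree between neighboring copies and all goals lie in one free component of $\Omega$. Acceptance depends only on the signature. The algorithm keeps the obstacles hidden by an accepted screen of greatest value.

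*Proof of Theorem 2.* In an accepted screen, the sets of each layer glue to a set $U_j$ with $(U_j+C_j)\cap\Omega=U_j$. Each triangle of a hidden obstacle lies in the three corresponding sets, and is therefore blocked. So the hidden obstacles leave all goals connected.

Conversely, let $S$ be an optimal set to keep, and take the partition from Lemma 3. The traces of the sets $U_j(S)$ are allowed on all of its rectangles. At each leaf, apply **Leaf** with these traces, adding the point of $P$ exactly in those layers and copies where it lies in $U_j(S)$. The resulting sets are contained in $U_j(S)$ and have the same traces. They hide every member of $S$ belonging to the leaf.

These screens merge along the partition into a screen of value at least $w(S)$. By Lemma 2, it blocks only points covered by $S$. Since $\Omega$ contains a free frame around the workspace, the goals are connected within $\Omega$, and the screen is accepted.

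By induction from the leaves, the algorithm stores for each rectangle of the partition a screen with the same signature and at least the same value. Its answer is thus optimal. There are $N^{D^{O(1)}}$ operations, each within the same time bound if merged screens are stored by pointers. □

### 4.5. Dependence on the workspace

The reduction in Section 3 also works with $\alpha=1/(100M)$. For $|m|\le2M$, the number $m\alpha+l/6$ vanishes only if $m=l=0$, and otherwise has absolute value at least $\alpha$. These were the only consequences of irrationality used.

Scaling by $600M$ gives an instance of Theorem 2 with $D=O(M)$. Consequently, the exponent $D^{O(1)}$ cannot be replaced by $D^{o(1)}$ unless every problem in NP can be solved in time $2^{N^{o(1)}}$.

## 5. Exact algorithm for convex shapes

Convexity removes the need for rational vertices and for straight edges.

**Theorem 3.** *Fix a compact convex semialgebraic set $K$ with nonempty interior, defined over the real algebraic numbers. Weighted MCR for translates of $K$ in a square of side $L\ge1$ can be solved in time $(2n)^{O(L^2)}N^{O(1)}$. The implied constants depend on $K$.*

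We express MCR as an independent set problem, then guess $O(L^2)$ kept obstacles to make the graph bipartite. Clark et al. (1990) used a guess for this purpose when finding cliques in unit disk graphs. Our guess describes curves that meet every barrier between $s$ and $t$.

### 5.1. The conflict graph

First remove all obstacles containing $s$ or $t$. Identify the plane with $\mathbb C$ and put $f(\zeta)=(\zeta-s)/(\zeta-t)$.

A *label* of a convex set avoiding $s$ and $t$ is one of the two continuous square roots of $f$ on it. Two labeled sets *conflict* if their labels disagree at a common point. They then disagree throughout their convex intersection. Let $G$ be the conflict graph on the labeled obstacles, each carrying its obstacle's weight. The two labeled versions of an obstacle conflict with each other.

The next lemma restates the parity criterion of Kumar et al. (2022).

**Lemma 4.** *A set of obstacles is feasible if and only if it can be labeled without conflicts.*

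*Proof.* Every closed curve avoiding an $s$–$t$ path winds equally around $s$ and $t$. So $f$ has a continuous square root on the complement of a free path, which supplies the labels.

Conversely, take a labeling without conflicts. Enlarge the obstacles slightly to convex polygons that avoid $s,t$ and have the same intersecting pairs. The labels extend to a continuous square root of $f$ on their union. If this union separated $s$ from $t$, it would contain a simple closed curve enclosing exactly one of them. No continuous square root of $f$ exists on such a curve. □

It remains to find a maximum-weight independent set in $G$.

### 5.2. Walls

By John's theorem (John, 1948), we may choose affine coordinates and a reference point for $K$ so that $K$ contains the unit disk about the origin and lies in the disk of radius 2. Distances change by a factor depending only on $K$. We identify a translate $K+z$ with its position $z$.

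Fix an independent set $I$ of $G$. We construct a curve starting at $s$, called a *wall*, in coordinates with $s=0$.

Follow a fixed ray from $s$. If it meets no member of $I$, this ray is the wall. Otherwise, let $e_0$ be its first point in a member $z_1\in I$. For $i=1,2,\dots$, proceed as follows.

1. Slide a translate from $z_i$ in a direction $\omega_i$, specified below, extending its label continuously.
2. Stop at the first position $y_i$ where it contains $t$ or conflicts with a member of $I$. If this never happens, the wall ends with the ray of positions.
3. If it contains $t$, put $e_i=t$ and end the wall. Otherwise, choose a conflicting member $z_{i+1}\in I$ and a point $e_i\in(K+y_i)\cap(K+z_{i+1})$.

The wall is the polygonal curve
$$s,\ e_0,\ z_1,\ y_1,\ e_1,\ z_2,\ y_2,\ e_2,\ \dots$$
Each slide has positive length, since $I$ is independent and its members are compact and avoid $t$. The labeled translates at positions in $[z_i,y_i)$, or on the ray of a final endless slide, are called *ghosts*.

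To define the directions, let $B=K-K$. This body is centrally symmetric and contains the disk of radius 2. Two translates meet exactly when their positions differ by an element of $B$.

Take $\omega_1=z_1$. For $i\ge2$, choose $d_i\in\partial B$ perpendicular to $z_i$. Let $\omega_i$ be parallel to a supporting line of $B$ at $d_i$, oriented so that $\langle\omega_i,z_i\rangle>0$. Make these choices by a fixed semialgebraic rule.

**Lemma 5.** *The sliding translate never contains $s$, and the wall has $O(L^2)$ slides.*

*Proof.* Since $0\in K$ and $-z_1\notin K$, convexity gives $-\lambda z_1\notin K$ for all $\lambda\ge1$. The first slide therefore avoids $s$. A later slide avoids $s$ whenever $|z_i|>2$, because distance from the origin increases along it.

Suppose that slide $i$ avoids $s$ and ends in a conflict. The swept set $K+[z_i,y_i]$ is convex and carries a label. This label disagrees with that of $z_{i+1}$ throughout their intersection. Since $z_i$ and $z_{i+1}$ do not conflict, they must be disjoint. Thus
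$$z_{i+1}-y_i\in B,\qquad z_{i+1}-z_i\notin B. \tag{6}$$

For $i=1$ we have $z_1\in[0,y_1]$. Convexity and (6) give $z_2\notin B$, so $|z_2|>2$.

For $i\ge2$, write $z_{i+1}-z_i=\mu d_i+\lambda\omega_i$. The body $B$ lies between its supporting lines at $\pm d_i$ parallel to $\omega_i$. Hence (6) gives $|\mu|\le1$, and so $\mu d_i\in B$.

The line $\mu d_i+\mathbb R\omega_i$ meets $B$ in an interval containing both $\mu d_i$ and $z_{i+1}-y_i$. By (6), the point $z_{i+1}-z_i$ lies beyond this interval in direction $\omega_i$. It follows that $\lambda>0$, and
$$|z_{i+1}|^2=|z_i|^2+2\lambda\langle\omega_i,z_i\rangle+|z_{i+1}-z_i|^2>|z_i|^2+4 .$$
Both claims follow by induction, since all obstacle positions have norm $O(L)$. □

Call a labeled obstacle *excluded* if it conflicts with a ghost or meets the initial segment $[s,e_0)$. If the initial ray meets no member of $I$, use that entire ray as the initial segment. By construction, no member of $I$ is excluded.

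**Lemma 6.** *Let $u$ and $v$ be conflicting labeled obstacles that are not excluded, and let $m\in(K+u)\cap(K+v)$. Then the segment $[v,m]$ is disjoint from the wall.*

*Proof.* The segment lies in $K+v$, so it misses the initial segment of the wall.

No ghost contains $m$, since it would conflict with one of $u,v$. Every $z\in[v,m]$ satisfies $m\in K+z$, so the segment contains no ghost position. Writing $g$ for the gauge of $K$, we also obtain
$$g(m-z_i)>1,\qquad g(m-y_i)\ge1. \tag{7}$$

Next suppose that $e_i\in K+v$ for some $i\ge1$. Then $e_i\ne t$. The label of $v$ agrees at $e_i$ with that of the ghost $z_{i+1}$, and so disagrees with that of $y_i$. Consequently $K+v$ misses the interior of $K+y_i$, since otherwise it would conflict with a ghost just before $y_i$.

In particular, $e_i$ is never interior to $K+v$. The same holds for $e_0$, because $K+v$ misses $[s,e_0)$.

The remaining pieces of the wall have the form $[c,e]$ with $e\in K+c$. If $x\in[v,m]\cap[c,e]$, the triangle inequality gives
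$$\begin{aligned}g(m-c)+g(e-v)&\le g(m-x)+g(x-c)+g(e-x)+g(x-v)\\&=g(m-v)+g(e-c)\le2 .\end{aligned}$$

For $(c,e)=(z_{i+1},e_i)$, this and (7) make $e_i$ interior to $K+v$, which is impossible.

For $(c,e)=(y_i,e_i)$, they give $e_i\in K+v$. Then $K+v$ misses $[y_i,e_i)$, which is interior to $K+y_i$, so $x=e_i$. But this point also lies on $[z_{i+1},e_i]$, a case already ruled out. □

### 5.3. Algorithm

*Proof of Theorem 3.* Let $I$ be a maximum-weight independent set. Build its wall from $s$, and symmetrically its wall from $t$. Delete from $G$ every vertex excluded by either wall. The remaining graph contains $I$, and we claim that it is bipartite.

Suppose that it has an odd cycle $u_1,\dots,u_r$. Choose a common point $m_k$ of each pair of consecutive obstacles, and consider the closed curve $u_1,m_1,u_2,m_2,\dots,u_r,m_r,u_1$. Continue a square root of $f$ along this curve. Its sign relative to the labels changes at each $m_k$, so it returns negated.

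The curve thus has different winding numbers around $s$ and $t$, and separates them. On the other hand, either one wall joins $s$ to $t$ or both walls reach infinity. The curve must meet a wall, contradicting Lemma 6.

The vertices excluded by a wall are determined by its sequence of labeled obstacles $z_1,z_2,\dots$. The point $e_0$ is the first point of the initial ray in $K+z_1$. The position $y_i$ is the first contact of slide $i$ with $K+z_{i+1}$. The last slide continues until it reaches the other endpoint, or forever.

The algorithm enumerates all pairs of sequences of length $O(L^2)$, including empty sequences, and discards those for which the construction is undefined. For each remaining pair it deletes the excluded vertices. If the resulting graph is bipartite, it computes a maximum-weight independent set by minimum cut. Every candidate is feasible by Lemma 4, and the sequences belonging to $I$ yield an optimal one.

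Each geometric test involves a constant number of input points and the fixed set $K$. It can be decided in polynomial time by real algebraic computation in fixed dimension (Basu et al., 2006). □

## 6. Applications

### 6.1. Planning under localization uncertainty

Consider a polygonal robot that translates in a bounded polygonal environment, both with rational vertices. Its configuration-space obstacle $K$ is a finite union of rational triangles. Suppose that its position has an unknown constant error, equal to $\xi_i$ with probability $w_i$. A planned path collides in scenario $i$ exactly when it meets $K-\xi_i$. Minimizing collision probability is therefore weighted MCR, as Hauser observed.

Fix the robot, the environment and a bound on the errors. By Theorem 2, the exact minimum can be computed in time polynomial in the description of the particles. By Theorem 1, this can become NP-hard when one vertex of the environment is irrational, even for a point robot and equally likely particles.

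### 6.2. Dense sensor fields

Theorem 3 computes the exact barrier resilience of congruent disks on a site whose diameter is a fixed multiple of the sensing radius. The time is polynomial regardless of the resilience and of the number of disks covering a point. Sensors may have different removal costs.

## 7. Extensions and open problems

Our algorithms have large exponents and are not intended as practical planners. Three questions are left open here.

1. Is unit-weight MCR polynomial for congruent disks when the workspace may grow with the input?
2. For a fixed shape and unit weights, can the dependence on the workspace be moved out of the exponent?
3. What is the complexity for a fixed nonconvex shape with circular arcs, such as the configuration-space obstacle of a disk robot in a rational environment? Neither algorithm applies to it.

## 8. Conclusion

Unless P = NP, a fixed shape alone does not make MCR polynomial, even in a bounded planar workspace with unit weights. In a fixed workspace, however, translates of a rational polygonal shape or of a semialgebraic convex body can be handled exactly in polynomial time, however densely they overlap. The polygons $K_\alpha$ show that the two behaviors can be separated by an arbitrarily small movement of one vertex.
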